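# Neural Network Significance Tests under Common Factors: Valid Inference and the Exact Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fallahgoul, Franstianto and Lin test whether a covariate enters a multi-layer perceptron (MLP) regression, with theory for independent observations. We study the same hypothesis in a panel of $N$ firms and $T$ months with arbitrary cross-sectional dependence, time-varying factor loadings and persistent covariates. For any trained network we construct a test that is valid in finite samples and a statistic with a standard normal null limit. We then determine the smallest mean squared partial derivative that any test can detect. The answer is sharp up to constants for every bound on the eigenvalues of the error covariance, and a tanh network attains it. With $d$ predictors of which $q$ are macroeconomic, smoothness $s$, factor strength $\Gamma$ and sufficiently dense covariates, the boundary is
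$$(NT/\Gamma)^{-\frac{4(s-1)}{4s+q}}+(NT/\sqrt\Gamma)^{-\frac{4(s-1)}{4s+d}}.$$
If loadings and covariates are exogenous, the factor $\sqrt\Gamma$ disappears.

**Keywords:** Neural Networks; Significance Test; Cross-Sectional Dependence; Minimax Testing

**JEL classification:** C12; C14; C23; C45.

## 1 Introduction

How strong must a return predictor be before a panel of stocks can reveal it? A panel contains $NT$ returns, but the returns of one month share the same factor shocks and the same macroeconomic state. Factor loadings may also respond to past returns, as they do for momentum. The amount of information in such data is therefore not obvious.

Fallahgoul, Franstianto and Lin (2024) (FFL) extend the significance test of Horel and Giesecke (2020) to smooth MLPs. Their null hypothesis is that $\zeta_j$, the mean squared partial derivative of the regression function in covariate $j$, is zero. Their main results, Theorems 3.2.1–3.2.3, state a null limit given by the argmax of a Gaussian process. The proofs use independent sampling, and power is studied only by simulation.

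We strengthen this theory in three ways.

1. **Dependence.** The errors need only be martingale differences in time. Their cross-sectional covariance may contain factors of any strength and may change with the past.
2. **Calibration.** For every architecture and training algorithm, the test is valid in finite samples under second moments. Under fourth moments and a dense design, the null limit is $N(0,1)$.
3. **Optimality.** Our main result, Theorem 3.3.1, gives matching upper and lower bounds on the detectable size of $\zeta_j$ for every eigenvalue profile, with no logarithmic gap.

The power results require the covariates to cover their domain, a condition that FFL do not state. They do not require FFL's binary tree structure.

### 1.1 Literature review

#### 1.1.1 Contribution to neural network inference

For independent data with a uniform design, Comminges and Dalalyan (2013) show that the detection boundary for $\zeta_j$ is $n^{-4(s-1)/(4s+d)}$. Lundborg et al. (2024) obtain a minimax optimal significance test by learning a direction on one subsample and testing it on another; see also Kim and Ramdas (2024). We adopt that idea. Shi and Shah (2026) test conditional independence with learned regressions in a single time series, using a fixed dictionary of alternatives.

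Liu, Gao and Samworth (2021) show that a fixed cross-sectional covariance enters a Gaussian detection problem through its Frobenius norm. Our exogenous boundary is a nonparametric counterpart. With predictable loadings we find a different quantity, the geometric mean of the largest eigenvalue and a partial trace. The gap resembles the one between oblivious and adaptive contamination in Canonne et al. (2023). We know of no earlier detection boundary for nonparametric significance testing under factor dependence.

Several tools are borrowed. The predictable weights are a blockwise form of the decorrelation of Deshpande et al. (2018). Stopping at a fixed amount of information follows Lai and Siegmund (1983). The random-sign priors are classical (Ingster and Suslina, 2003), and one lower bound uses a discrete version of the parabolic Azéma martingale (Émery, 1989).

#### 1.1.2 Contribution to asset pricing

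Gu, Kelly and Xiu (2020) document the forecasting performance of networks in return panels. Liao et al. (2025) derive $\sqrt T$ confidence intervals for network forecasts under strong factors. Barendse and Cheng (2026) give rates for pooled networks under unrestricted cross-sectional dependence by treating dates as the sampling units. We address variable significance, and we show how much the cross-section contributes at each factor strength. Our statistic is an average of out-of-sample portfolio returns, in the manner of Fama and MacBeth (1973).

Section 2 describes the setting, Section 3 states the results, and Section 4 specializes them. Section 5 concludes. Proofs are in the Appendix.

## 2 The setting

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^d)$, and $|\cdot|$ for the Euclidean norm. A number $h$ is *dyadic* if $h\in\{1,1/2,1/4,\dots\}$. An *$h$-cube* is a cell of the regular partition of side $h$. Unless indicated otherwise, the positive constants $c,C$ depend only on $s$, $d$ and the constant $\kappa$ below.

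### 2.1 Regression framework

Fix $p\ge2$, $q\ge0$ and $d=p+q$. The covariate vector $X_{i,t}=(X^c_{i,t},X^m_t)\in[0,1]^p\times[0,1]^q$ consists of firm characteristics and macroeconomic predictors. Stacking the $N$ firms, the returns in month $t$ are
$$Y_t=f_\star(X_t)+\varepsilon_t\in\mathbb R^N,\qquad t=1,\dots,T.$$
Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ with $\lambda_1>0$, and put $\lambda_k=0$ for $k>N$. Define
$$\Lambda(k)=\sum_{i\le k}\lambda_i,\qquad \Lambda_2(k)=\sum_{i\le k}\lambda_i^2 .$$

**Assumption 2.1.** *For some filtration $(\mathcal F_t)$, $X_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$. For each $k$, the $k$ largest eigenvalues of $\Sigma_t=\mathbb E[\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1}]$ sum to at most $\Lambda(k)$.*

**Assumption 2.2.** *Let $s>1$ and $r=\lceil s\rceil-1$. The derivatives of $f_\star$ of orders $0,\dots,r$ are bounded by one, and those of order $r$ are $(s-r)$-Hölder with constant one.*

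Other Hölder radii are handled by rescaling the returns.

To describe the design, fix $\kappa\in(0,1/2]$, a dyadic resolution $\delta$, and a divisor $\ell$ of $T$. Divide the months into consecutive *windows* of length $\ell$. Let $\Omega$ be the observable event on which

- (a) in every month, every $\delta$-cube of $[0,1]^p$ contains at least $\kappa N\delta^p$ firms;
- (b) in every window, every $\delta$-cube of $[0,1]^q$ contains $X_t^m$ for at least $\kappa\ell\delta^q$ months.

Condition (b) is vacuous when $q=0$. Let $J\ge2$ be the power of two fixed in Appendix A, which depends only on $(s,d)$. Put $\Delta=J\delta$ and $L=\lceil s\log_2(1/\delta)\rceil$. Throughout, we choose the parameters and an integer $B\ge1$ so that
$$N\delta^p\ge1,\qquad \ell\delta^q\ge1,\qquad \Delta\le1,\qquad T/\ell\ge4LB .$$
The rates involve
$$\sigma=\sqrt{\frac{\lambda_1}{NT}},\qquad \eta=\sigma+\delta^s,\qquad V(h)=\frac{h^{-q}\Lambda(h^{-p})}{NT},\qquad V_2(h)=\frac{h^{-q}\Lambda_2(h^{-p})}{(NT)^2}.$$

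**Remark 2.1.1.** Suppose that the characteristics within each month are independent across firms, with densities bounded below. Their dependence across months is unrestricted. Suppose also that, for a fixed lag $t_0$, the law of $X^m_{t+t_0}$ given $\mathcal F_{t-1}$ has a density bounded below. For small $\kappa$, Chernoff's bound gives
$$\mathbb P(\Omega^c)\le T\delta^{-p}e^{-c'N\delta^p}+T\delta^{-q}e^{-c'\ell\delta^q}$$
for some $c'>0$; the second term is absent when $q=0$. Thus $\delta$ can be of order $N^{-1/p}+T^{-1/q}$ up to logarithms.

### 2.2 The hypotheses

As in FFL, we test
$$\mathcal H_0:\ \zeta_j=\int\Big(\frac{\partial f_\star}{\partial x_j}\Big)^2dx=0 .$$
The coordinate $j$ may be a characteristic or a macroeconomic predictor. Weighting the integral by a density bounded above and below changes only constants.

Let $P_jf=f-\int_0^1f\,dx_j$, which is an orthogonal projection, and put $\theta=P_jf_\star$. Then $\mathcal H_0$ holds if and only if $\theta=0$.

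Let $\mathcal P$ be the class of models that satisfy Assumptions 2.1 and 2.2 and have $\mathbb P(\Omega)=1$. Let $\mathcal P_{\rm ex}$ be the *exogenous* subclass, in which all $X_t$ and $\Sigma_t$ are $\mathcal F_0$-measurable. The minimax risk over a class $\mathcal Q$ is
$$\mathcal R(\mathcal Q,\rho)=\inf_{\text{tests}}\Big\{\sup_{\mathcal Q:\ \zeta_j=0}\mathbb P(\text{reject})+\sup_{\mathcal Q:\ \zeta_j\ge\rho}\mathbb P(\text{accept})\Big\},$$
where an empty supremum is zero.

### 2.3 Smoothed returns and neural networks

Let $\mathcal S_h$ be the space of functions that are polynomials of degree at most $r$ on each $h$-cube, and let $\Pi_h$ be the orthogonal projection onto it. Since $P_j$ is self-adjoint and maps $\mathcal S_h$ into itself, it commutes with $\Pi_h$.

A *block* is a run of $k\ge2L$ consecutive windows. We convert its returns into a function $\tilde f\in\mathcal S_\Delta$ as follows.

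**Step 1.** In each window, select the first $n_0=\lceil\kappa\ell\delta^q\rceil$ months that fall in each macro $\delta$-cube. In each selected month, select the first $n_1=\lceil\kappa N\delta^p\rceil$ firms in each characteristic $\delta$-cube.

**Step 2.** Form consecutive *epochs* $m=1,\dots,L$ of $k_m=\lceil k2^{-m-1}\rceil$ windows each. They fit in the block because $\sum k_m\le k/2+L$. On $\Omega$, each $\Delta$-cube $Q$ contains exactly $\nu_m=k_mn_0n_1J^d$ selected observations from epoch $m$.

**Step 3.** Let $\phi_Q$ be the vector of tensor Legendre polynomials of total degree at most $r$, orthonormal for the uniform law on $Q$. Write $\sum^{(m)}$ for the sum over the selected observations in $Q$ from epoch $m$. Set
$$G_m=\frac1{\nu_m}\sum\nolimits^{(m)}\phi_Q(X_{i,t})\phi_Q(X_{i,t})',\qquad R_0=I,\qquad R_m=R_{m-1}(I-G_m),$$
$$\tilde f(x)=\phi_Q(x)'\sum_{m=1}^L\frac{R_{m-1}}{\nu_m}\sum\nolimits^{(m)}\phi_Q(X_{i,t})Y_{i,t},\qquad x\in Q.\tag{1}$$
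Month $t$ is given weight zero if, within the block, (a) has failed in some month up to $t$ or (b) has failed in an earlier window.

Hence $\tilde f=\sum_tW_tY_t$, where the linear maps $W_t:\mathbb R^N\to\mathcal S_\Delta$ are $\mathcal F_{t-1}$-measurable. Later epochs correct the bias left by earlier ones, so no weight depends on future covariates.

The first $\lfloor T/(2\ell)\rfloor$ windows form the *training block*. It ends in month $T_0$ and yields $\tilde f_0$. It is followed by $B$ *test blocks* of $\lfloor T/(2B\ell)\rfloor$ windows each, which yield $\tilde f_1,\dots,\tilde f_B$. A *trained network* is any $\mathcal F_{T_0}$-measurable MLP $\hat f$, for example the least squares estimator of FFL fitted to the training months.

## 3 Inference for smooth MLPs

### 3.1 Consistency

**Theorem 3.1.1.** (Estimation rate) *For each dyadic $h\ge\Delta$ there is a trained tanh network $\hat f_h$, with two hidden layers of width at most $Ch^{-d}$, such that*
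$$\|\hat f_h-\Pi_h\tilde f_0\|\le\eta.\tag{2}$$
*Every network satisfying (2) obeys*
$$\mathbb E\big[\|\hat f_h-f_\star\|^2\mathbf 1_\Omega\big]\le C\big(h^{2s}+V(h)\big).$$

For testing, we choose the width from the training data:
$$\hat h=\min\big\{\text{dyadic }h\ge\Delta:\ \eta\|P_j\Pi_h\tilde f_0\|\le h^{2s}\big\},$$
with $\hat h=1$ if the set is empty. This rule does not use $\lambda_2,\dots,\lambda_N$.

### 3.2 Distribution of the test statistic

Given a trained network $\hat f$, define
$$u=\frac{\Pi_\Delta P_j\hat f}{\|\Pi_\Delta P_j\hat f\|},\qquad Z_b=\langle u,\tilde f_b\rangle,\qquad \bar Z=\frac1B\sum_{b=1}^BZ_b,\qquad \mu=\langle u,f_\star\rangle .$$
If the denominator vanishes, take $u=\sqrt{12}\,(x_j-\frac12)$.

The function $u$ is the part of the network that varies with $x_j$, and it is determined by $\partial\hat f/\partial x_j$. The number $Z_b$ is the return over block $b$ of the portfolio with weights $W_t^*u$. Since $P_ju=u$, we have $\mu=\langle u,\theta\rangle$, which is zero under $\mathcal H_0$.

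**Theorem 3.2.1.** (Finite-sample validity) *There is a constant $C_0$ such that, for every trained network and every $\alpha\in(0,1)$,*
$$\mathbb P\big(\Omega\cap\{|\bar Z-\mu|>C_0\eta/\sqrt\alpha\}\big)\le\alpha .$$
*In particular, the following test has level $\alpha$:*
$$\text{reject }\mathcal H_0\quad\text{if }\Omega\text{ holds and }\bar Z>C_0\eta/\sqrt\alpha.\tag{3}$$

When volatility depends on the past, the variance of $\bar Z$ need not stabilize. We therefore stop once the realized variance reaches a fixed level, and we make up any shortfall by randomization. Put $z_b=Z_b/(B\sigma)$ and
$$Q_k=\min_{a\in\mathbb R}\sum_{b\le k}(z_b-a)^2,\qquad \hat B=\min\{k:Q_k\ge1\}\wedge B,\qquad \mathcal Z=\sum_{b\le\hat B}z_b+(1-Q_{\hat B})_+^{1/2}\,\xi,$$
where $\xi$ is an independent standard normal variable.

**Theorem 3.2.2.** (Asymptotic distribution) *Consider any sequence of models and trained networks with $B\to\infty$, $\mathbb P(\Omega)\to1$ and $\delta^s=o(\sigma)$. Suppose that, for a fixed $\kappa_4$,*
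$$\mathbb E[(w'\varepsilon_t)^4\mid\mathcal F_{t-1}]\le\kappa_4\lambda_1^2|w|^4\quad\text{for all }w\in\mathbb R^N.\tag{4}$$

*(a) Under $\mathcal H_0$, $\mathcal Z\xrightarrow{d}N(0,1)$. If $\mu/\sigma\to\infty$ in probability, then so does $\mathcal Z$.*

*(b) Let $v_B=(B\sigma)^{-2}\sum_t(W_t^*u)'\Sigma_t(W_t^*u)$, summed over the test blocks. Suppose that $v_B-v\to0$ in probability for an $\mathcal F_{T_0}$-measurable sequence $v$ bounded away from zero. Then (a) also holds for the ordinary $t$-ratio of $Z_1,\dots,Z_B$.*

The $t$-ratio uses neither randomization nor $\lambda_1$. In an exogenous model $v_B$ is itself $\mathcal F_{T_0}$-measurable, so (b) only asks that it not degenerate.

**Remark 3.2.1.** FFL normalize their statistic by an upper bound $U(C',\epsilon_n)$ on the estimation error. The constant $C'$ can be enlarged freely, whereas their limit does not involve it. Such a statement can hold for two values of $C'$ only if the limit is zero. For this reason we use a different statistic and do not rely on their limit theorems.

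### 3.3 The detection boundary

Let $h_\star$ and $h_{\rm ex}$ be the largest dyadic $h\ge\delta$ that satisfy, respectively,
$$h^{4s}\le\eta^2V(h)\qquad\text{and}\qquad h^{4s}\le V_2(h).\tag{5}$$
If an inequality has no such solution, use $\delta$. Put $\rho_\star=h_\star^{2(s-1)}$ and $\rho_{\rm ex}=h_{\rm ex}^{2(s-1)}$.

**Theorem 3.3.1.** (Exact detection boundary) *For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, depending only on $(\alpha,s,d,\kappa)$, with the following properties.*

*(a) If $\zeta_j\ge C_\alpha\rho_\star$, the test (3) based on $\hat f_{\hat h}$ accepts with probability at most $\alpha+\mathbb P(\Omega^c)$. If $\zeta_j/\rho_\star\to\infty$ and $\mathbb P(\Omega)\to1$, then $\mu/\sigma\to\infty$ in probability.*

*(b) $\mathcal R(\mathcal P,c_\alpha\rho_\star)\ge1-\alpha$. When $\delta^s\le\sigma$, this remains true for models with nonrandom covariates that satisfy (4) with an absolute constant $\kappa_4$.*

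*(c) $\mathcal R(\mathcal P_{\rm ex},C_\alpha\rho_{\rm ex})\le\alpha$ and $\mathcal R(\mathcal P_{\rm ex},c_\alpha\rho_{\rm ex})\ge1-\alpha$.*

Here $\eta$ is the precision with which the premium of one portfolio can be measured, and $V(h)^{1/2}$ is the noise in estimating the whole function. A signal at scale $h$ becomes detectable when its norm exceeds the geometric mean of the two.

When $\delta^s\le\sigma$, the least favorable model in (b) contains a momentum factor, whose loadings are proportional to the best forecast from past returns. It adds risk in the direction in which a test would look for the signal.

## 4 Implications for return panels

### 4.1 Factors of any strength

Suppose that $\Sigma_t$ is the sum of an idiosyncratic part with operator norm at most one and a factor part with trace at most $\Gamma-1$. The number of factors is unrestricted. Assumption 2.1 then holds with $\lambda=(\Gamma,1,\dots,1)$.

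**Corollary 4.1.1.** *Let $\lambda=(\Gamma,1,\dots,1)$ with $1\le\Gamma\le N$, and let $\delta^s\le\sigma$. Then*
$$\rho_\star\asymp\Big(\frac{NT}{\Gamma}\Big)^{-\frac{4(s-1)}{4s+q}}+\Big(\frac{NT}{\sqrt\Gamma}\Big)^{-\frac{4(s-1)}{4s+d}},\qquad \rho_{\rm ex}\asymp\Big(\frac{NT}{\Gamma}\Big)^{-\frac{4(s-1)}{4s+q}}+(NT)^{-\frac{4(s-1)}{4s+d}} .$$

*Proof.* For $h\ge\delta$ we have $h^{-p}\le N$. Hence $\Lambda(h^{-p})\asymp\Gamma+h^{-p}$ and $\Lambda_2(h^{-p})\asymp\Gamma^2+h^{-p}$. Also $\eta\asymp\sigma$. Solving (5) gives the result, and the constraint $h\ge\delta$ does not affect the order because $\delta\le\sigma^{1/s}\le\sigma^{4/(4s+q)}$. □

Now assume only that each conditional variance is at most one, so that $\lambda=(N,0,\dots,0)$. If $\delta^s\le T^{-1/2}$, both boundaries have order
$$T^{-4(s-1)/(4s+q)}.$$
Under Remark 2.1.1, such a $\delta$ is available whenever $s>d/2$ and $N\ge T$. The exponent involves only the number of macroeconomic predictors. Counting each month as one observation would suggest the slower rate $T^{-4(s-1)/(4s+d)}$. On the other hand, adding firms cannot improve the rate further.

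### 4.2 Independent observations

Consider FFL's setting of $n$ independent observations with bounded errors of positive variance, independent of the covariates, and $s=\lfloor d/2\rfloor+2$. Assume that $d\ge2$ and that the covariate density is bounded below.

Take $q=0$ and $\ell=1$, and group the data into $T=\lceil\log^3n\rceil$ artificial months. Let $B=\lceil\log n\rceil$, and let $\delta$ be a large multiple of $(\log^4n/n)^{1/d}$. Then $\mathbb P(\Omega)\to1$ and $\delta^s=o(n^{-1/2})$. We may place all covariates in $\mathcal F_0$, and Lemma A.1(iv) bounds $v_B$ away from zero on $\Omega$.

The ordinary $t$-ratio is therefore asymptotically $N(0,1)$ under $\mathcal H_0$ for every trained network. With $\hat f_{\hat h}$, it is consistent whenever $\zeta_j\gg n^{-4(s-1)/(4s+d)}$. This recovers the rate of Comminges and Dalalyan (2013). That rate is $o(n^{-1/2})$, whereas the scale $U^2$ of FFL's critical values is of larger order than $n^{-1/2}$ by their equation (10).

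## 5 Conclusion

Network significance tests remain valid in return panels when the fitted network is evaluated out of sample with predictable weights. The detection boundary is determined by the eigenvalues of the error covariance, the resolution of the design, and whether loadings and covariates respond to the past.

The results hold for fixed $d$ and known $s$, and the constants have not been optimized or examined numerically. The network that attains the boundary is fitted to smoothed returns and has unrestricted weights. A least squares fit to raw returns gives a valid test, but we have not shown that it is optimal.

# Appendix

Taylor's theorem on each cube gives $\|f_\star-\Pi_hf_\star\|\le Ch^s$. Applying $P_j$ gives $\|\theta-\Pi_h\theta\|\le Ch^s$.

## A Proof of Theorem 3.1.1

### A.1 Properties of the weights

For a block of $k$ windows, put $n=Nk\ell$ and write
$$\tilde f=f_\star+\mathsf a+\mathsf e,\qquad \mathsf a=\sum_tW_tf_\star(X_t)-f_\star,\qquad \mathsf e=\sum_tW_t\varepsilon_t .$$
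The training block has $n\ge NT/4$, and each test block has $n\ge NT/(4B)$.

**Lemma A.1.**

*(i) On $\Omega$, $\|\mathsf a\|_\infty\le C\delta^s$.*

*(ii) For every $g\in L^2$, $\sum_t|W_t^*g|^2\le C\|g\|^2/n$.*

*(iii) Let $h\ge\Delta$ and let $A$ be a macro $h$-cube. If $X_t^m\in A$, the range of $\Pi_hW_t$ is supported on $[0,1]^p\times A$ and has dimension at most $Ch^{-p}$. Moreover,*
$$\sum_{t:X_t^m\in A}\|\Pi_hW_t\|_{\rm op}^2\le C/n .$$

*(iv) On $\Omega$, $\sum_t|W_t^*g|^2\ge c\|g\|^2/n$ for every $g\in\mathcal S_\Delta$.*

*Proof.* If coverage holds in epoch $m$, each of the $J^d$ $\delta$-cubes in $Q$ receives the same number of selected observations. Thus $G_m$ is an average of Riemann sums for the identity matrix. Since $\phi_Q\phi_Q'$ is $C/\Delta$-Lipschitz, $\|I-G_m\|_{\rm op}\le C/J$, with $C$ depending only on $(s,d)$. Fix $J$ so that this bound is at most $1/4$. Then $\|R_{m-1}\|_{\rm op}\le4^{1-m}$ whenever a month in epoch $m$ has nonzero weight. On $\Omega$, we also have
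$$\sum_{m=1}^LR_{m-1}G_m=I-R_L,\qquad \|R_L\|_{\rm op}\le4^{-L}\le\delta^s.\tag{A.1}$$

(i) On $Q$, write $f_\star=\phi_Q'\beta+O(\Delta^s)$ with $|\beta|\le C$. By (1) and (A.1), the polynomial part is reproduced with error $-\phi_Q'R_L\beta$. The remainder contributes at most $C\Delta^s\sum_m4^{1-m}$.

(ii) A selected month has $n_1J^p$ selected firms in each cube $Q$ that it meets. By Cauchy–Schwarz, for $t$ in epoch $m$,
$$\|W_t\|_{\rm op}^2\le C\,16^{-m}\frac{\Delta^dn_1}{\nu_m^2}\le\gamma_m:=\frac{C\,16^{-m}\delta^d}{k_m^2n_0^2n_1}.$$
Since $k_m\ge k2^{-m-1}$ and $n_0n_1\asymp N\ell\delta^d$,
$$\sum_mk_mn_0\gamma_m\le C/n.\tag{A.2}$$
The range of $W_t$ is supported on the slab $S_t=[0,1]^p\times A_t$, where $A_t$ is the macro $\Delta$-cube containing $X_t^m$. Hence $|W_t^*g|^2\le\gamma_m\|g\mathbf 1_{S_t}\|^2$. Each slab is used in at most $k_mn_0J^q$ months of epoch $m$. Summing over $t$ and applying (A.2) proves (ii).

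(iii) The claims on support and dimension follow from the support of $W_t$. Equivalence of norms for polynomials gives $\|g\mathbf 1_{S_t}\|^2\le C(\delta/h)^q\|g\|^2$ for $g\in\mathcal S_h$. Therefore $\|\Pi_hW_t\|^2_{\rm op}\le C(\delta/h)^q\gamma_m$. At most $k_mn_0(h/\delta)^q$ selected months of epoch $m$ fall in $A$. Now apply (A.2).

(iv) By (A.1), $\sum_t(W_t^*g)'g(X_t)\ge\frac34\|g\|^2$. The vectors $W_t^*g$ vanish outside the selected observations of the epochs. Since $G_m\preceq\frac54I$, the sum of $g(X_{i,t})^2$ over those observations is at most $\frac54\Delta^{-d}\|g\|^2\sum_m\nu_m\le Cn\|g\|^2$. Cauchy–Schwarz completes the proof. □

The terms $W_t\varepsilon_t$ are martingale differences. If $g$ is measurable with respect to the $\sigma$-field $\mathcal G$ at the start of the block, then (ii) gives
$$\mathbb E[\langle\mathsf e,g\rangle\mid\mathcal G]=0,\qquad \mathbb E[\langle\mathsf e,g\rangle^2\mid\mathcal G]\le C\lambda_1\|g\|^2/n.\tag{A.3}$$
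For a linear map $H$ of rank at most $K$, Ky Fan's maximum principle gives $\operatorname{tr}(H\Sigma_tH^*)\le\|H\|_{\rm op}^2\Lambda(K)$. Also, $\Lambda(iK)\le i\Lambda(K)$ for positive integers $i$. Hence (iii) gives, for the training block,
$$\mathbb E\|\Pi_h\mathsf e_0\|^2=\sum_t\mathbb E\operatorname{tr}(\Pi_hW_t\Sigma_tW_t^*\Pi_h)\le CV(h).\tag{A.4}$$
The risk bound in Theorem 3.1.1 follows from (2), Lemma A.1(i), (A.4) and $\eta^2\le2h^{2s}+2V(h)$.

### A.2 The network

We show that every $g\in\mathcal S_h$ is an $L^2$ limit of tanh networks with two hidden layers of width $Ch^{-d}$. The ingredients are classical (Pinkus, 1999).

As $\gamma\downarrow0$,
$$\gamma^{-1}\tanh(\gamma x_k)\to x_k,\qquad \tfrac12+\tfrac12\tanh\big((x_k-ih)/\gamma\big)\to\mathbf 1\{x_k>ih\},$$
boundedly and almost everywhere. These $O(h^{-1})$ nodes form the first layer. For each $h$-cube $Q$, the function $g\mathbf 1_Q$ is a polynomial of degree at most $r+d$ in $2d$ linear combinations of these limits, namely the coordinates and the indicators of the sides of $Q$.

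Such a polynomial is a linear combination of a bounded number of powers $z^k$ of linear forms $z$. Choose $b$ with $\tanh^{(k)}(b)\ne0$. Then $z^k\tanh^{(k)}(b)$ is the $k$th derivative of $\gamma\mapsto\tanh(b+\gamma z)$ at zero. It is therefore a locally uniform limit of finite differences using $k+1$ nodes. So a bounded number of second-layer nodes per cube suffices.

For a measurable choice, enumerate the networks of this size with rational weights and take the first that satisfies (2). □

## B Proofs of Theorems 3.2.1 and 3.2.2

### B.1 Finite samples

We have $Z_b=\mu+\langle u,\mathsf a_b\rangle+\langle u,\mathsf e_b\rangle$. On $\Omega$, the middle term is at most $C\delta^s$ in absolute value. By (A.3), the last terms are martingale differences with variances at most $CB\sigma^2$, so their average has variance at most $C\sigma^2$. Chebyshev's inequality proves Theorem 3.2.1. □

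### B.2 The normal limit

We use Theorem 2.3 of McLeish (1974). It implies that if a martingale difference array $(d_b)$ satisfies $\mathbb E\max_bd_b^2\to0$ and $\sum_bd_b^2\to1$ in probability, then $\sum_bd_b\xrightarrow{d}N(0,1)$.

Put $x_b=\langle u,\mathsf e_b\rangle/(B\sigma)$. On $\Omega$,
$$z_b=\frac{\mu}{B\sigma}+r_b+x_b,\qquad \sum_b|r_b|\le C\delta^s/\sigma\to0 .$$
By (A.3), the conditional variance of $x_b$ is at most $C/B$. Rosenthal's inequality for martingale differences states that
$$\mathbb E\Big(\sum_td_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2+C\sum_t\mathbb Ed_t^4 .$$
Together with (4) and Lemma A.1(ii), it gives $\mathbb Ex_b^4=O(B^{-2})$. Hence $\mathbb E\max_bx_b^2\to0$.

Let $H_k=\sum_{b\le k}x_b^2$, so that $H_B=O_P(1)$. Since $\sqrt{Q_k}$ is the distance from $(z_1,\dots,z_k)$ to the constant vectors, on $\Omega$ we have
$$\big|\sqrt{Q_k}-\sqrt{H_k}\big|\le\sum_b|r_b|+k^{-1/2}\Big|\sum_{b\le k}x_b\Big| .$$
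Doob's inequality on each range $2^i\le k<2^{i+1}$ gives $\mathbb E\max_kk^{-1}(\sum_{b\le k}x_b)^2\le C\log(2B)/B$. Therefore
$$\max_{k\le B}|Q_k-H_k|\to0\quad\text{in probability.}\tag{B.1}$$

(a) We claim that $H_{\hat B}+(1-Q_{\hat B})_+\to1$ in probability. If $Q_{\hat B}<1$, this follows from (B.1). Otherwise $Q_{\hat B-1}<1\le Q_{\hat B}$, and it follows from (B.1) and $\max_bx_b^2=o_P(1)$.

Write $\xi=B^{-1/2}\sum_{b\le B}\xi_b$ with independent standard normal $\xi_b$. Since $\hat B$ is a stopping time, the variables $x_b\mathbf 1\{b\le\hat B\}$, followed by $(1-Q_{\hat B})_+^{1/2}\xi_b/\sqrt B$, form a martingale difference array. It satisfies McLeish's conditions, so
$$\mathcal Z-\frac{\hat B}{B}\,\frac\mu\sigma\xrightarrow{d}N(0,1).$$
This proves the null limit. For $\gamma\in(0,1)$, (B.1) and Markov's inequality give
$$\mathbb P(\hat B\le\gamma B)\le\mathbb P(H_{\lfloor\gamma B\rfloor}\ge1/2)+o(1)\le C\gamma+o(1).$$
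Thus $B/\hat B=O_P(1)$, which proves divergence.

(b) The difference $H_B-v_B$ is a sum of $B$ martingale differences with variances $O(B^{-2})$. With (B.1), this gives $H_B/v\to1$ and $Q_B/v\to1$ in probability. The $t$-ratio equals $\sum_bz_b\big/\sqrt{BQ_B/(B-1)}$. McLeish's theorem applied to $x_b/\sqrt v$ gives the null limit. Divergence follows from $\sum_bz_b=\mu/\sigma+O_P(1)$ and $Q_B=O_P(1)$. □

## C Proof of Theorem 3.3.1: Upper bounds

### C.1 From the derivative to the function

Let $\theta_h\in\mathcal S_h$ be the Taylor polynomial of $\theta$ on each $h$-cube. With derivatives taken cube by cube,
$$\|\theta-\theta_h\|\le Ch^s,\qquad \|\partial_j\theta-\partial_j\theta_h\|\le Ch^{s-1},\qquad \|\partial_j\theta_h\|\le C\|\theta_h\|/h .$$
Since $\partial_j\theta=\partial_jf_\star$, we obtain $\zeta_j^{1/2}\le C(\|\theta\|/h+h^{s-1})$. As $\|\theta\|\le1$, we may take $h^s\asymp\|\theta\|$ whenever $\theta\neq0$. This gives
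$$\zeta_j\le C\|\theta\|^{2(s-1)/s}.\tag{C.1}$$

### C.2 Part (a)

Define $D$ by $\|\theta\|=D^3h_\star^s$. By (C.1), $D$ is large when $\zeta_j/\rho_\star$ is large. We show that, for all $D$ above a constant,
$$\mathbb P\big(\Omega\cap\{\mu<D^2\eta/4\}\big)\le C/D.\tag{C.2}$$
Both claims in (a) follow from (C.2) and Theorem 3.2.1.

**Step I: Scales.** Since $\|\theta\|\le1$, we have $2h_\star\le1$ for large $D$. By maximality of $h_\star$, $\eta^2V(2h_\star)<(2h_\star)^{4s}$. Because $V\ge\sigma^2$, $\eta\ge\sigma$ and $\delta\le h_\star$, this implies $\eta\le Ch_\star^s$.

Choose a dyadic $h_1$ with $2^{-s}D^2h_\star^s<h_1^s\le D^2h_\star^s$. For large $D$, $h_1\ge Jh_\star\ge\max(\Delta,2h_\star)$. As $V$ is nonincreasing,
$$\eta\le Ch_\star^s,\qquad \eta V(h_1)^{1/2}\le Ch_\star^{2s}.\tag{C.3}$$

**Step II: Noise.** Let
$$\Xi=|\langle\mathsf e_0,\theta\rangle|+\sum_{\text{dyadic }h\le h_1}|\langle\mathsf e_0,\theta-\Pi_h\theta\rangle| .$$
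By (A.3), $\mathbb E\,\Xi\le C\sigma(\|\theta\|+h_1^s)\le C\eta\|\theta\|$. By this bound and (A.4), outside an event of probability at most $C/D$,
$$\Xi\le D\eta\|\theta\|,\qquad \|\Pi_{h_1}\mathsf e_0\|\le DV(h_1)^{1/2}.$$
Assume from now on that these inequalities and $\Omega$ hold.

**Step III: The selected width.** Put $\hat\theta_h=P_j\Pi_h\tilde f_0$. By (C.3), for large $D$,
$$\eta\|\hat\theta_{h_1}\|\le\eta\big(\|\theta\|+C\delta^s+DV(h_1)^{1/2}\big)\le CD^3h_\star^{2s}\le h_1^{2s}.$$
Hence $\hat h\le h_1$ and $\|\hat\theta_{\hat h}\|\le h_1^{2s}/\eta$. By (2), the function $g=\Pi_\Delta P_j\hat f_{\hat h}$ is within $\eta$ of $\hat\theta_{\hat h}$. Since $\eta\le h_1^s$, we get $\|g\|\le2h_1^{2s}/\eta$.

**Step IV: The premium.** For every $h\le h_1$,
$$\langle\hat\theta_h,\theta\rangle=\|\Pi_h\theta\|^2+\langle\mathsf a_0+\mathsf e_0,\Pi_h\theta\rangle\ge\|\theta\|^2-Ch_1^{2s}-C\delta^s\|\theta\|-\Xi .$$
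Taking $h=\hat h$ and using (C.3), we obtain $\langle g,\theta\rangle\ge(1-CD^{-2})\|\theta\|^2\ge\|\theta\|^2/2$. Therefore
$$\mu=\frac{\langle g,\theta\rangle}{\|g\|}\ge\frac{\eta\|\theta\|^2}{4h_1^{2s}}\ge\frac{D^2\eta}4 .\qquad\square$$

### C.3 The upper bound in part (c)

Let $h=Jh_{\rm ex}$. If $h>1$, the alternative is empty for large $C_\alpha$, because $\zeta_j\le1$. Otherwise $h\ge\Delta$ and $V_2(h)<h^{4s}$. Take $B=1$ and
$$U=\langle P_j\Pi_h\tilde f_0,\ P_j\Pi_h\tilde f_1\rangle .$$

Condition on $\mathcal F_0$. Given the information at the start of block $b\in\{0,1\}$, the covariance of $\Pi_h\mathsf e_b$ is the fixed operator $S_b=\sum_t\Pi_hW_t\Sigma_tW_t^*\Pi_h$.

The $k$th eigenvalue of each summand is at most $\|\Pi_hW_t\|_{\rm op}^2$ times that of $\Sigma_t$. By weak majorization, the $K$ largest squared eigenvalues of $\Sigma_t$ sum to at most $\Lambda_2(K)$. By Lemma A.1(iii), $S_b$ is block diagonal over the $h^{-q}$ macro cubes, and each diagonal block has Frobenius norm at most $C\Lambda_2(h^{-p})^{1/2}/(NT)$. Thus
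$$\|S_b\|_{\rm op}^2\le\|S_b\|_F^2\le CV_2(h)\le Ch^{4s}.$$

Write $P_j\Pi_h\tilde f_b=\theta^{(b)}+e^{(b)}$, where $e^{(b)}=P_j\Pi_h\mathsf e_b$. Then $\theta^{(b)}$ is $\mathcal F_0$-measurable and $\|\theta^{(b)}-\theta\|\le Ch^s$. Each of the two terms of $U$ that are linear in the noise has second moment at most $Ch^{2s}(\|\theta\|+h^s)^2$. Also $\mathbb E\langle e^{(0)},e^{(1)}\rangle^2\le\|S_0\|_F\|S_1\|_F$. It follows that
$$\mathbb E\big|U-\|\theta\|^2\big|\le C_1\big(h^s\|\theta\|+h^{2s}\big).$$

Reject when $U>2C_1h^{2s}/\alpha$. By Markov's inequality, the level is at most $\alpha/2$, and the type II error is at most $\alpha/2$ once $\|\theta\|/h^s$ is large enough. Inequality (C.1) completes the proof. □

## D Proof of Theorem 3.3.1: Lower bounds

It suffices to find a null model within total variation distance $\alpha$ of a mixture of alternatives.

### D.1 A common construction

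**Design.** Assign the firms permanently, and as evenly as possible, to the characteristic $\delta$-cubes. Unless stated otherwise, place them at the centers. Let $X_t^m$ cycle through the centers of the macro $\delta$-cubes. Then $\Omega$ holds. For $h\ge\delta$, each characteristic $h$-cube contains at most $2Nh^p$ firms, and each macro $h$-cube is visited at most $\bar n=2Th^q$ times.

The function $c\delta^s\cos(\pi x_j/\delta)$ vanishes on this design and has $\zeta_j\asymp\delta^{2(s-1)}$. It cannot be distinguished from zero. This settles the cases in which the relevant inequality in (5) has no solution. From now on, $h$ is $h_\star$ or $h_{\rm ex}$ and satisfies its inequality.

**Alternatives.** Put $K=h^{-p}$ and $K'=\lceil K/2\rceil$. Let $(\pi_k)_{k\le K'}$ be a probability vector, specified below, and discard the indices with $\lambda_k=0$. Choose disjoint groups of characteristic $h$-cubes with sizes $g_k=\lceil K\pi_k/2\rceil$. This is possible because $K$ is one or even, so that $\sum g_k\le K$.

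Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. For a macro $h$-cube $A$, let $\psi_{A,k}$ be $(K\pi_k/(2g_k))^{1/2}$ times the sum of the copies of $\varphi$ rescaled to the cubes $Q\times A$, with $Q$ in group $k$. These functions have disjoint supports and are bounded by one. Wherever the firms lie within their $\delta$-cubes,
$$|\psi_{A,k}(X_t)|^2\le N\pi_k.\tag{D.1}$$
For independent uniform signs $\omega_{A,k}$, let
$$f_\omega=\tau\sum_{A,k}\omega_{A,k}\psi_{A,k},\qquad \tau=c_0h^s .$$
For small $c_0$, every $f_\omega$ satisfies Assumption 2.2. Its mean squared derivative is $\zeta_j=\frac12c_0^2\|\partial_j\varphi\|^2h^{2(s-1)}$.

**Returns.** Attach to each sign a sequence $y_{A,k,1},y_{A,k,2},\dots$, independently across pairs $(A,k)$. Each term will have conditional mean $\omega_{A,k}$, given the sign and the earlier terms. If month $t$ is the $n$th visit to $A$, put
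$$Y_t^0=\tau\sum_ky_{A,k,n}\,\psi_{A,k}(X_t).$$
Let $v_k=8\tau^2N\pi_k/\lambda_k$. The vectors $\psi_{A,k}(X_t)$ are orthogonal, so (D.1) has the following consequence.

> **(V)** If each $y_{A,k,n}$ has conditional variance at most $4/v_k$, then for every $i$ the $i$ largest eigenvalues of the conditional covariance of $Y^0_t$ sum to at most $\Lambda(i)/2$.

### D.2 The lower bound in part (c)

Take $\pi_k=\lambda_k^2/\Lambda_2(K')$ and $Y_t=Y_t^0$. Given the signs, let the $y_{A,k,n}$ be independent $N(\omega_{A,k},1/v_k)$. For the null model, replace their means by zero. By (V), all these models belong to $\mathcal P_{\rm ex}$.

Let $n_A\le\bar n$ be the number of visits to $A$. The chi-square divergence between the mixture and null laws of the $y$'s satisfies
$$1+\chi^2=\prod_{A,k}\cosh(n_Av_k)\le\exp\Big(\frac{h^{-q}\bar n^2}2\sum_kv_k^2\Big)\le\exp\Big(\frac{256\tau^4}{V_2(h)}\Big)\le e^{256c_0^4}.$$
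Here we used $\Lambda_2(K')\ge\Lambda_2(K)/2$ and (5). The returns are functions of the $y$'s, so a small $c_0$ gives the claim. □

### D.3 Part (b): Preliminary bounds

Take $\pi_k=\lambda_k/\Lambda(K')$. All $v_k$ then equal $v=8\tau^2N/\Lambda(K')$, and $v\bar n\le32\tau^2/V(h)$.

We have $h^{2s}\le4V(h)$. Indeed, if $\eta\le2h^s$, this follows from (5). Otherwise $\sigma>h^s$, and it follows from $V(h)\ge\sigma^2$. Consequently, for small $c_0$,
$$v\le v\bar n\le128c_0^2\le\tfrac14,\qquad \tau^2v\bar n\le32c_0^4\eta^2.\tag{D.2}$$

Let $\bar f_t$ be the posterior mean of $f_\omega$, given the $y$'s used before month $t$. Under the mixture, $Y_t^0$ has conditional mean $\bar f_t(X_t)$. We hide this drift in a factor when $\delta^s\le\sigma$, and in the design when $\delta^s>\sigma$.

### D.4 The case $\delta^s\le\sigma$: A momentum factor

Given the signs, let the $y$'s be independent $N(\omega_{A,k},1/v)$. After $n\le\bar n$ observations, the posterior mean of a sign is $\tanh(v\sum_{i\le n}y_i)$. Its second moment is at most $v^2n^2+vn\le2v\bar n$. By (D.1), (D.2) and $\eta\le2\sigma$,
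$$\mathbb E|\bar f_t(X_t)|^2\le2\tau^2v\bar nN\le256c_0^4\lambda_1/T.\tag{D.3}$$

Define the loadings $\beta_t=\sqrt{\lambda_1/2}\;\bar f_t(X_t)/|\bar f_t(X_t)|$, with $0/0=0$. Let $F_t$ be independent standard normal factor shocks. Consider
$$\text{alternative }\omega:\quad Y_t=Y_t^0+\beta_tF_t,\qquad\qquad\text{null}:\quad Y_t=Y_t^0-\bar f_t(X_t)+\beta_tF_t .$$
Under the alternative, the $y$'s are drawn given $\omega$. Under the null, they are drawn from the mixture. In both cases the filtration is generated by the $y$'s and $F$'s used so far.

The regression functions are $f_\omega$ and zero, respectively. Under either law, the sequences attached to different signs are independent, and each $y$ has conditional variance at most $1+1/v\le4/v$. The sum of the $i$ largest eigenvalues is subadditive. Hence (V) and $|\beta_t|^2\le\lambda_1/2$ give Assumption 2.1.

Moreover, $w'\varepsilon_t$ is conditionally a sum of independent Gaussian terms and centered signs. It is sub-Gaussian with variance proxy at most
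$$(1+1/v)\,\tau^2\sum_k\big(w'\psi_{A,k}(X_t)\big)^2+(w'\beta_t)^2\le\lambda_1|w|^2 .$$
Thus (4) holds with an absolute constant.

Given all the $y$'s, the mixture of alternatives is obtained from the null by shifting each $F_t$ by $|\bar f_t(X_t)|/\sqrt{\lambda_1/2}$. By (D.3), the Kullback–Leibler divergence between the two laws of the data is at most
$$\sum_t\mathbb E|\bar f_t(X_t)|^2/\lambda_1\le256c_0^4 .$$
Pinsker's inequality gives the claim for small $c_0$.

### D.5 The case $\delta^s>\sigma$: Feedback in the characteristics

Here the posterior mean must be small on every path. We construct sequences $y_n$, $n\le\bar n$, with this property.

Let $m_0=0$. Given the past, let $m_n=\pm\sqrt{nv}$ with probabilities $\frac12\big(1\pm m_{n-1}/\sqrt{nv}\big)$. Then $(m_n)$ is a martingale whose increments have conditional variance $v$, and $|m_n|\le1/2$ by (D.2). Given the whole path, draw a sign $\omega$ with mean equal to the terminal value. The sign is uniform, and $\mathbb E[\omega\mid m_1,\dots,m_n]=m_n$. Define
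$$y_n=m_{n-1}+\frac{1-m_{n-1}^2}{v}\,(m_n-m_{n-1}).$$
The sequences $(y_n)$ and $(m_n)$ generate the same filtration.

Conditioning on $\omega$ multiplies the transition probabilities by $(1+\omega m_n)/(1+\omega m_{n-1})\le3$. Therefore
$$\mathbb E[m_n-m_{n-1}\mid\omega,\text{past}]=\frac{\omega v}{1+\omega m_{n-1}},\qquad \mathbb E[(m_n-m_{n-1})^2\mid\omega,\text{past}]\le3v .$$
Since $(1-m^2)\omega/(1+\omega m)=\omega-m$, it follows that, given $\omega$ and the past, $y_n$ has mean $\omega$ and variance at most $3/v$. Given the past alone, it has mean $m_{n-1}$ and variance at most $1/v$.

Use an independent copy of this construction for each $(A,k)$. Put $Y_t=Y_t^0$, with the filtration generated by the $y$'s used so far. By (D.2) and $\eta\le2\delta^s$, on every path,
$$\|\bar f_t\|_\infty\le\tau\sqrt{v\bar n}\le12c_0^2\delta^s .$$

Choose a characteristic $l\ne j$, which is possible because $p\ge2$. Let $f_0(x)=c_1\delta^s\sin(2\pi x_l/\delta)$, with $c_1$ small enough for Assumption 2.2. This function satisfies $\mathcal H_0$. Take $c_0$ with $12c_0^2\le c_1$.

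As coordinate $l$ crosses the middle half of a firm's $\delta$-cube, $f_0$ moves from $c_1\delta^s$ to $-c_1\delta^s$. By the intermediate value theorem, we can place every firm within its cube so that
$$f_0(X_{i,t})=\bar f_t(X_{i,t}).$$
There are finitely many histories of the $y$'s, so this defines an $\mathcal F_{t-1}$-measurable design. The event $\Omega$ still holds.

Given $\omega$, the conditional mean of $Y_t$ is $f_\omega(X_t)$. Under the mixture, it is $\bar f_t(X_t)=f_0(X_t)$. By (V), Assumption 2.1 holds in both cases. The mixture of alternatives is therefore itself a null model in $\mathcal P$, and the total variation distance is zero. □
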